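# Poisoning-Resilient Summation under One-Round Shuffle-DP: Polylogarithmic Error Takes Θ(log log n) Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Under shuffle-DP, $n$ honest users can sum values in $\{0,\dots,U\}$ with error $O(U)$ using $O(1)$ messages each. Wang et al. (SIGMOD 2026) showed how to keep the error at $U\,\mathrm{polylog}\,n$ when a user floods its shufflers. Their defense sends $O(\log n\log\log n)$ messages per user, and they asked whether this cost can be reduced.

We show that the optimal cost is $\Theta(\log\log n)$ messages per user on average. This holds for one-round protocols with information-theoretic privacy and no rate limiting, when $\varepsilon$ is constant and $U$ and $1/\delta$ are $n^{\Theta(1)}$. With a constant number $\mu\ge2$ of messages, the optimal error is $U\cdot n^{2^{-\Theta(\mu)}}$.

The lower bound allows any arrangement of shufflers, user-specific randomizers and messages of any length. It needs one attacker, who knows the setup and only repeats outputs of its own randomizer. The proof turns a resilient analyzer into an algorithm that traces anonymous messages to their sender. Our matching protocol also improves the error of Wang et al., and it defends bit counting with $1+o(1)$ messages per user.

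## 1 Introduction

Differential privacy (DP) [2] limits what a computation reveals about any individual. In *shuffle-DP* [3], users randomize their own data and send the resulting messages through an anonymizing shuffler to an untrusted analyzer. Every message must be anonymized, so the number of messages per user is a principal cost.

For summation with honest users, this cost is well understood. A single message forces error polynomial in $n$ [4], whereas a constant number of messages attains the error of central-DP [5, 7].

### 1.1 The Cost of Recovering from Poisoning

Anonymity also protects a corrupted user who injects extra messages. The analyzer may notice the surplus, but it cannot tell which messages to discard.

Wang et al. [1] recover from such attacks by placing the users in a binary tree and giving each node a shuffler that only its members may use. A user takes part in one protocol per level. Bit counting then costs $O(\log n)$ messages per user instead of $1+o(1)$, and summation costs $O(\log n\log\log n)$ instead of $O(1)$. They leave the reduction of this overhead open and give no lower bound.

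**Problem Statement.** *How many messages per user does a shuffle-DP protocol need in order to stay accurate under a poisoning attack? In particular, does a constant number still suffice?*

### 1.2 Our Results

A constant number suffices for bit counting but not for summation. We call the following setting the *standard regime*: $\varepsilon\in(0,1]$ is constant, $\delta=n^{-\Theta(1)}$ and, for summation and range counting, $U=n^{\Theta(1)}$. Table 1 summarizes the results.

| Query | Source | Messages per user | Error without attacker | Error with one attacker |
|---|---|---|---|---|
| Bit counting | [8] | $1+o(1)$ | $O(1)$ | no recovery |
| | [1] | $O(\log n)$ | $O(1)$ | $O(\log^3n)$ |
| | **Example 5.2** | $1+\eta+o(1)$ | $O(1)$ | $O(\eta^{-1}\log^2n)$ |
| Summation | [5, 7] | $O(1)$ | $O(U)$ | no recovery |
| | [1] | $O(\log n\log\log n)$ | $O(U)$ | $O(U\log^3n)$ |
| | **Theorem 6.1** | $\mu+o(1)$ | $O(U)$ | $Un^{1/(2^{\mu+1}-2)}\,\mathrm{polylog}\,n$ |
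| | **Theorem 6.1** | $\log\log n+o(1)$ | $O(U)$ | $O(U\log^2n\,(\log\log n)^7)$ |
| | **Corollary 4.7** | any constant $\mu\ge1$ | any | at least $Un^{2^{-O(\mu)}}$ |
| | **Corollary 4.7** | $\Omega(\log\log n)$ necessary | any | $U\,\mathrm{polylog}\,n$ |

*Table 1. Results in the standard regime, with failure probability $0.1$ and $1/\mathrm{polylog}\,n\le\eta\le1$.*

- **Lower bound.** A one-round summation protocol with error $U\,\mathrm{polylog}\,n$ under one attacker must send $\Omega(\log\log n)$ messages per user (Section 4). The bound is on the average cost, so shifting work to a few users does not avoid it. It extends to range counting.
- **Protocol for small domains.** Every union-preserving query on a domain of polylogarithmic size can be defended with $1+o(1)$ messages per user. With polylogarithmically many attackers, the error is $\mathrm{polylog}\,n$ times the query's sensitivity (Section 5).
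- **Matching protocol for summation.** Applying that protocol to digits of rapidly growing size matches the lower bound up to a constant factor in the number of messages (Section 6).

### 1.3 Related Work

*Message lower bounds.* Balle et al. [4] settle single-message summation. The bounds of Ghazi et al. [7] for secure summation are constant when the modulus and the inverse security error are polynomial in $n$. The bounds of Asi et al. [11] grow with the dimension of the input. None of these can be superconstant for our scalar problem, because they hold without attackers.

The closest technique is due to Beimel et al. [9], who turn a shuffle protocol into a local randomizer by guessing one user's messages. Chen et al. [10] use a related argument. Section 3 explains why blind guessing is too weak here. Our Lemma 4.3 is a correlation argument in the style of fingerprinting [17].

*Defenses.* Chan, Shi and Song [14] used a tree of user groups to tolerate failures in private aggregation. Other defenses bound the number of messages an attacker sends [12] or give the shuffler additional functions [13]. Our lower bound does not apply under those assumptions.

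*Ingredients of our protocols.* Uniform fake values form the privacy blanket of [4]. Noise that cancels along the edges of a graph appears in [16]. Reducing the real messages of a hierarchy is the theme of RM2 [15], which [1] suggests as a starting point.

Digits of doubly exponential size come from the recursive protocol of [5], whose mean squared error is roughly $U^2n^{3^{-\mu}}$ with $\mu$ messages. With honest users, the constant-message protocols supersede that trade-off. We show that a trade-off of this shape becomes unavoidable once recovery is required.

## 2 Preliminary

### 2.1 Notation

A dataset is $D=(x_1,\dots,x_n)\in\mathcal X^n$. We write $+$, $-$ and $\subseteq$ for the sum, difference and inclusion of multisets. We use $\log$ for the binary logarithm and measure information in nats.

Following [1], a vector-valued query $Q$ is *union-preserving* if $Q(D_1+D_2)=Q(D_1)+Q(D_2)$. Its set of values on $t$ inputs is $\mathrm{Range}(Q,t)$. The diameter of this set in a fixed norm is $\gamma(Q,t)\le t\,\gamma(Q,1)$. The queries $Q_{\rm count}$ and $Q_{\rm sum}$ return $\sum_ix_i$ on the domains $\{0,1\}$ and $\{0,\dots,U\}$.

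### 2.2 Shuffle-DP

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$ and all $D,D'$ differing in one entry. This property survives post-processing, and the parameters add under composition.

A protocol first draws a *setup* $\rho$, which is independent of the data and known to the analyzer. The setup fixes the shufflers, the users allowed to access each one, and any public coins.

User $i$ then applies a randomizer $\mathcal R_i$, which may depend on $\rho$, using independent private coins. The result $Y_i=\mathcal R_i(x_i)$ is a finite multiset of messages, called a *transcript*. Each message names its shuffler, so the joint output of all shufflers is the multiset $W=\sum_iY_i$. The analyzer $\mathcal A$ computes its answer from $(\rho,W)$. All random variables are discrete. Message length and running time are unrestricted.

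The protocol is *private* if $(\rho,W)$ is $(\varepsilon,\delta)$-DP. It *sends $\mu$ messages per user* if $\mathbb E|W|\le\mu n$ on every dataset.

### 2.3 Poisoning Attacks

There are $k\le\hat k$ corrupted users, where $\hat k$ is public. They know the setup but do not see the honest messages. As in [1], they may send any number of messages to the shufflers they are allowed to access, and none to the others.

A protocol is *private against $\hat k$ users* if, for every corrupted set of size at most $\hat k$, the setup and the sum of the honest transcripts are jointly $(\varepsilon,\delta)$-DP. Our protocols meet this requirement and tolerate arbitrary attacks. Our lower bound assumes only privacy with honest users and accuracy under the following attack.

**Definition 2.1 (Replay).** A *replay* by user $v$ is a sum of $n$ transcripts, each a possible output of $\mathcal R_v$ on some input. Suppose a uniformly random user $v$ sends a replay chosen as a function of $(\rho,v)$. A protocol is *$\alpha$-resilient* if, for every dataset and every such choice, its error is at most $\alpha$ with probability at least $0.9$.

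A replay contains only messages that its sender could have produced honestly. Access control and validity checks on individual messages therefore do not block it.

### 2.4 Tools

**Lemma 2.2.** Let $b$ be a uniform sign, $O$ an observation and $u=\mathbb E[b\mid O]$. Then $\frac12\mathbb E u^2\le I(b;O)\le\mathbb E|u|$. Moreover, $\mathbb E|u|=2\,\mathbb E[b\,\varphi(O)]$ for some $\{0,1\}$-valued function $\varphi$.

*Proof.* The divergence of a sign with mean $u$ from a uniform sign is at least $u^2/2$ by Pinsker's inequality. It is at most $|u|\ln2$ by convexity. For the last claim, take $\varphi=\mathbf 1[u>0]$ and use $\mathbb Eu=0$. ∎

**Lemma 2.3.** If $F\in[-1,1]$ is a symmetric function of i.i.d. variables $X_1,\dots,X_R$, then $\mathrm{Var}(\mathbb E[F\mid X_1])\le1/R$.

*Proof.* The variables $\mathbb E[F\mid X_i]-\mathbb EF$ have equal norms. They are the projections of $F$ onto $R$ mutually orthogonal subspaces. ∎

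For a finite set $w$ and $0<\zeta\le1/2$, give $\{0,1\}^w$ the product measure whose coordinates have mean $\zeta$. The functions $\chi_T(z)=\prod_{i\in T}(z_i-\zeta)/\sqrt{\zeta(1-\zeta)}$, for $T\subseteq w$, form an orthonormal basis [18, Chapter 8]. Write $\hat f(T)=\mathbb E[f\chi_T]$. If $f$ takes values in $[0,1]$, Parseval's identity gives $\sum_T\hat f(T)^2\le1$.

**Lemma 2.4.** Let $r\subseteq w$. Let $\Delta$ be the mean of $f$ with the coordinates in $r$ fixed to $1$, minus its mean with them fixed to $0$. Then
$$\Delta^2\le2^{|r|+2}\sum_{\emptyset\ne T\subseteq r}\zeta^{-|T|}\hat f(T)^2 .$$

*Proof.* Averaging over the other coordinates removes every $\chi_T$ with $T\not\subseteq r$, and the constant term cancels. Each remaining $\chi_T$ has absolute value at most $\zeta^{-|T|/2}$ everywhere. Hence $|\Delta|\le2\sum_{\emptyset\ne T\subseteq r}\zeta^{-|T|/2}|\hat f(T)|$. Apply Cauchy–Schwarz. ∎

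## 3 A Straw-man Argument

A natural way to contradict privacy is to pick a user's messages out of $W$ and read the input from them. For a transcript of $m$ messages, a blind guess succeeds with probability about $n^{-m}$. This is useful on very large domains [9]. In our setting the input itself can be guessed with probability about $1/U$, so it yields no superconstant bound. Indeed, the protocols of [5, 7] show that no argument from privacy and honest accuracy alone can do so.

Resilience gives a much better guess. Suppose we can identify some of a user's messages with probability $q$. The proof then takes four steps.

1. By privacy, those messages leave $\mathrm{poly}(q)$ uncertainty about the input.
2. A resilient analyzer must almost ignore a user who replays. Comparing its answer with the true sum therefore reveals a little of the remaining uncertainty.
3. Much of this information survives when a sparse sample of simulated messages is added to the view. The user's remaining messages must therefore stand out against such a sample.
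4. A test that detects those messages has Fourier weight on them, so sampling from its spectrum identifies at least one more.

Each new message raises the success probability to a constant power. The process must stop within $m$ messages, and it can stop only when the probability is polynomially small in $n$. This is the source of the $\log\log n$ bound.

## 4 Lower Bound

**Theorem 4.1.** *Let $\mu\ge1$. Suppose a one-round $(\varepsilon,\delta)$-private protocol for $Q_{\rm sum}$ sends $\mu$ messages per user and is $\alpha$-resilient. Put $m=\lceil2\mu\rceil$ and $N=\min\{n,U,1/\delta\}$. Then*
$$\frac\alpha U+1\ \ge\ \frac{N^{1/(8\cdot43^m)}}{2^{m+7}e^\varepsilon}.$$
*Resilience is needed only against replays of at most $mn$ messages.*

### 4.1 Tracers

Let $K=\min\{n,U\}$, and draw the inputs independently and uniformly from $\lfloor U/K\rfloor\cdot\{0,\dots,K-1\}$. Divide all inputs and answers by $\lfloor U/K\rfloor K\ge U/2$. Now each $x_i$ is uniform on $\{0,1/K,\dots,(K-1)/K\}$, and the error bound is at most $2\alpha/U$.

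Let $S=\sum_ix_i$ and let $v$ be a uniform user. The subscript $-v$ omits that user. Put
$$\Lambda=2\alpha/U+2,\qquad\Gamma=2^{m+6}e^\varepsilon\Lambda\ \ge\ 2^{m+7}.$$

Call $(\rho,v)$ *good* if every replay $M$ by $v$ with $|M|\le mn$ satisfies
$$\Pr\big[\,|\mathcal A(\rho,W_{-v}+M)-S_{-v}|\le\Lambda-1\ \big|\ \rho,v\,\big]\ge\tfrac12. \tag{1}$$
The pair is good with probability at least $0.8$. Otherwise, sending a violating replay at every bad pair would cause error above $2\alpha/U$ with probability greater than $0.1$. By Markov's inequality, $|Y_v|\le m$ with probability at least $1/2$.

A *tracer of order $j$* is a randomized algorithm that receives $(\rho,v,W)$ and either gives up or outputs a multiset $g$ of $j$ messages. It *succeeds* if $(\rho,v)$ is good, $|Y_v|\le m$ and $g\subseteq Y_v$. The tracer of order $0$ that outputs $\emptyset$ succeeds with probability at least $0.3$.

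Throughout Sections 4.2 and 4.3, fix a tracer of order $j\le m$ that succeeds with probability at least $q$, where
$$N^{-1/8}\le q\le1/\Gamma. \tag{2}$$
In particular, $n\ge q^{-8}\ge2^{64}$.

**Labels.** For each user $i$, run the tracer on $Y_i$ plus a fresh copy of $W_{-i}$, generated from new random inputs under the same setup. Let the *label* $\sigma_i$ be the output if this run succeeds, and $\bot$ otherwise. The tuple $(\rho,v,x_v,Y_v,\sigma_v)$ has the same law as it would if the tracer had been run on the actual view $W$.

**Signs.** Let $c=c(\rho,i,g)\in[0,1]$ be a median of $x_i$ given $\rho$ and $\sigma_i=g$, chosen arbitrarily if that event has probability zero. If $\sigma_i=g\ne\bot$, let $b_i$ be the sign of $x_i-c$. Break ties at random so that $b_i$ is uniform given $(\rho,\sigma_i)$. If $\sigma_i=\bot$, set $b_i=0$.

Given $\rho$, the tuples $(x_i,Y_i,\sigma_i,b_i)$ are independent across users.

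### 4.2 Resilience Exposes the Remaining Messages

**Lemma 4.2.** $\mathbb E\big[\mathbf 1[\sigma_v\ne\bot]\,|x_v-c|\big]\ge q^2/(16e^\varepsilon)$.

*Proof.* Run the tracer on the actual view, and regard $c(\rho,v,g)$ as an estimate of $x_v$ whether or not the run succeeds. If the tracer gives up, use the estimate $0$. This estimate is a post-processing of $(\rho,W)$.

Put $\theta=q/(8e^\varepsilon)$. If user $v$'s input were replaced by $0$, the estimate would be independent of $x_v$. It would then lie within $\theta$ of $x_v$ with probability at most $2\theta+1/K$. By DP and (2), the actual probability is at most
$$e^\varepsilon(2\theta+1/K)+\delta\le q/4+2e^\varepsilon q^8\le q/2 .$$
So with probability at least $q/2$, the tracer succeeds and $|x_v-c|>\theta$. ∎

**Lemma 4.3.** $I(b_v;W,S\mid\rho,v,\sigma_v)\ge q^6/2$.

*Proof.* Condition on $\rho$, $v$ and $\sigma_v=g\ne\bot$, so that $(\rho,v)$ is good. Write $(x^1,Y^1,b^1)=(x_v,Y_v,b_v)$, and draw $n-1$ further independent triples $(x^l,Y^l,b^l)$ from the same conditional law. Define
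$$O=\mathcal A(\rho,\,W+Y^2+\dots+Y^n),\qquad V=S_{-v}-O .$$
The analyzer's input is $W_{-v}+\sum_{l=1}^nY^l$. The second term is a replay of at most $mn$ messages and is independent of the other users. By (1), conditionally on all $n$ triples, $|V|\le\Lambda-1$ with probability at least $1/2$.

Let $\psi$ clip a real number to $[-\Lambda,\Lambda]$. Since $S-O=V+x^1$,
$$b^1\psi(S-O)=b^1\big(\psi(V+x^1)-\psi(V+c)\big)+b^1\psi(V+c).$$
The first term is nonnegative because $\psi$ is monotone. It equals $|x^1-c|$ when $|V|\le\Lambda-1$. Its expectation is therefore at least $\frac12\mathbb E|x^1-c|$.

The variable $V$ depends symmetrically on the triples. The second term thus has the same expectation as $(\frac1n\sum_lb^l)\,\psi(V+c)$, which is at least $-\Lambda/\sqrt n$.

Put $u=\mathbb E[b_v\mid\rho,v,\sigma_v,W,S]$. The quantity $\psi(S-O)$ is generated from $(\rho,v,\sigma_v,W,S)$ using fresh randomness, so $\mathbb E[b^1\psi(S-O)]\le\Lambda\,\mathbb E|u|$. Removing the conditioning and applying Lemma 4.2 gives
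$$\mathbb E|u|\ge\frac{q^2}{32e^\varepsilon\Lambda}-\frac1{\sqrt n}\ge2q^3-q^4\ge q^3 .$$
Lemma 2.2 and Jensen's inequality finish the proof. ∎

Next we replace the other users by sparse noise. Put
$$\xi=q^{14},\qquad R=\lceil q^{-14}\rceil,\qquad\zeta=\xi/R\ \ge\ q^{29}.$$
To *thin* a multiset, keep each element independently with probability $\zeta$. Given $\rho$, let $Z$ be the sum of $R$ thinned copies of $W$. The copies are independent of each other and of everything defined so far.

**Lemma 4.4.** *There are $\{0,1\}$-valued functions $\varphi_g$ of multisets, depending also on $(\rho,v)$, such that*
$$\Delta_g(Y)=\mathbb E_Z\big[\varphi_g(Y-g+Z)-\varphi_g(Z)\big]$$
*satisfies $\mathbb E\big[\mathbf 1[\sigma_v\ne\bot]\,|\Delta_{\sigma_v}(Y_v)|\big]\ge q^6/8$.*

*Proof.* Let $b$ and $\sigma$ collect all signs and labels. By independence, $H(b\mid\rho,\sigma)=\sum_iH(b_i\mid\rho,\sigma_i)$. Lemma 4.3, subadditivity of entropy and the chain rule give
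$$\frac{nq^6}2\le I(b;W,S\mid\rho,\sigma)\le I(b;W+Z\mid\rho,\sigma)+H(W\mid W+Z)+H(S). \tag{3}$$

We first bound the two entropies. Since $n\ge2^{64}$ and $q\ge n^{-1/8}$,
$$H(S)\le\ln(nK)\le2\ln n\le n^{1/4}/8\le nq^6/8 .$$
Deleting each element of $W+Z$ independently with probability $\xi$ produces $W$ with probability at least $\xi^{|Z|}(1-\xi)^{|W|}$. Entropy is at most cross-entropy, and $\mathbb E|Z|=\xi\,\mathbb E|W|\le\xi\mu n$. Hence
$$H(W\mid W+Z)\le\mu n\big(\xi\ln(1/\xi)+2\xi\big)\le3mn\sqrt\xi\le nq^6/8 ,$$
where the last step uses $24m\le\Gamma$.

Now expand $I(b;W+Z\mid\rho,\sigma)$ by the chain rule. In the $i$-th term, reveal the tuples of all other users. Given $\rho$, they are independent of user $i$'s tuple and $Z$, so the term is at most $I(b_i;Y_i+Z\mid\rho,\sigma_i)$. Thus (3) implies
$$I(b_v;Y_v+Z\mid\rho,v,\sigma_v)\ge q^6/4 .$$

Given $\rho$, $v$ and $\sigma_v=g\ne\bot$, let $\varphi_g$ be the test from Lemma 2.2 for the observation $Y_v-g+Z$. Set $\varphi_g=0$ for labels of probability zero. The conditional information is at most
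$$2\,\mathbb E[b_v\varphi_g(Y_v-g+Z)]=2\,\mathbb E[b_v\Delta_g(Y_v)]\le2\,\mathbb E|\Delta_g(Y_v)| ,$$
where the equality uses $\mathbb E[b_v\varphi_g(Z)]=0$. The label $\bot$ contributes no information. Averaging proves the claim. ∎

### 4.3 From Detection to Tracing

**Lemma 4.5.** *For some $t$ with $1\le t\le m-j$, there is a tracer of order $j+t$ that succeeds with probability at least $q^{43t}$. In particular, $j<m$.*

*Proof.* For each $t\ge1$, define a tracer on input $(\rho,v,W)$ as follows.

1. Run the given tracer to obtain $g$. Give up if it does, or if $g\not\subseteq W$.
2. Sample a transcript $Y'_v$ on a fresh random input. Put $w=W-g+Y'_v$, and treat the elements of $w$ as distinct coordinates.
3. For $z\subseteq w$, let $f(z)=\mathbb E_{Z'}\varphi_g(z+Z')$, where $Z'$ is the sum of $R-1$ fresh thinned views. Compute the $\zeta$-biased Fourier coefficients of $f$.
4. Choose $T\subseteq w$ with probability $\hat f(T)^2$, and output $g+T$ if $|T|=t$. Give up in all other cases.

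Let $\mathcal E$ be the event that the run in Step 1 succeeds, and put $\widetilde W=W_{-v}+Y'_v$. On $\mathcal E$ we have $w=\widetilde W+r$, where $r=Y_v-g$ has at most $m-j$ elements. Identify $r$ with a set of coordinates of $w$. The new tracer succeeds with probability at least
$$p_t=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{T\subseteq r,\ |T|=t}\hat f(T)^2\Big].$$

Both $g$ and $\mathcal E$ depend on $W_{-v}$, so we need an estimate that holds for all possible $g$ at once. For every $g\subseteq Y_v$, define $\widetilde\Delta_g$ in the same way as $\Delta_g(Y_v)$, but with the first of the $R$ views fixed to $\widetilde W$ before thinning.

Given $(\rho,v,Y_v)$, the multiset $\widetilde W$ is distributed as a fresh view. For each fixed $g$, the variable $\widetilde\Delta_g$ therefore has mean $\Delta_g(Y_v)$. By Lemma 2.3, its variance is at most $1/R$. If $|Y_v|\le m$, there are at most $2^m$ choices of $g$, so
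$$\mathbb E\Big[\max_{g\subseteq Y_v}|\widetilde\Delta_g-\Delta_g(Y_v)|\ \Big|\ \rho,v,Y_v\Big]\le\frac{2^m}{\sqrt R}\le\frac{q^6}{16}.$$

Lemma 4.4 also holds for the run in Step 1, because that run and the label have the same joint law with $(\rho,v,Y_v)$. For the $g$ actually output, we conclude that
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\widetilde\Delta_g|\big]\ge q^6/16 .$$

On $\mathcal E$, the number $\widetilde\Delta_g$ is exactly the quantity $\Delta$ of Lemma 2.4 for $f$ and $r$. Hence
$$\frac{q^{12}}{256}\le\mathbb E\big[\mathbf 1_{\mathcal E}\widetilde\Delta_g^2\big]\le2^{m+2}\sum_{t=1}^{m-j}\zeta^{-t}p_t .$$
The sum must be nonempty. Since $m2^{m+10}\le\Gamma^2$, some $t$ satisfies
$$p_t\ge\frac{\zeta^tq^{12}}{m2^{m+10}}\ge q^{29t+14}\ge q^{43t}.\qquad∎$$

### 4.4 Completing the Proof

*Proof of Theorem 4.1.* Put $q_j=\Gamma^{-43^j}$ and suppose that $q_m\ge N^{-1/8}$. Then every $q_j$ with $0\le j\le m$ satisfies (2).

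Take the largest $j\le m$ for which some tracer of order $j$ succeeds with probability at least $q_j$. Such a $j$ exists because $q_0\le0.3$. Lemma 4.5 gives a tracer of order $j+t\le m$ that succeeds with probability at least $q_j^{43t}\ge q_j^{43^t}=q_{j+t}$. This contradicts the choice of $j$.

Therefore $\Gamma>N^{1/(8\cdot43^m)}$. Substituting $\Gamma=2^{m+7}e^\varepsilon(\alpha/U+1)$ gives the theorem. ∎

**Remark 4.6.** The cost of Lemma 4.5 depends on the number $t$ of messages gained, not on the total $m$. Paying $q^{O(m)}$ at every step would lose a factor of $\log\log\log n$ in the next corollary.

**Corollary 4.7.** *In the standard regime, the following hold for one-round private $\alpha$-resilient summation and all sufficiently large $n$.*

- *A protocol that sends a constant number $\mu\ge1$ of messages per user has $\alpha\ge U\cdot n^{2^{-O(\mu)}}$.*
- *A protocol with $\alpha\le U\,\mathrm{polylog}\,n$ sends more than $(\log\log n)/11$ messages per user.*

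*Proof.* Here $N=n^{\Omega(1)}$, which gives the first claim. If $\mu\le(\log\log n)/11$, then $43^m=O(\log^{0.99}n)$ and $2^m=O(\log n)$. Theorem 4.1 then gives $\alpha/U\ge\exp(\Omega(\log^{0.01}n))$. ∎

## 5 Relay Shuffle-DP Protocol

The hierarchy of [1] sends each input to every level. Our *Relay Shuffle-DP* (RSDP) protocol sends it only to a leaf, where fake values hide it. A second copy of each fake value goes to the parent node, where further fake values hide it in turn. An alternating sum cancels the copies. Every shuffler has few members, so a flood destroys little.

Let $Q$ be union-preserving on a domain $\mathcal X$ of size $B\ge2$. Let $\varepsilon,\eta\in(0,1]$ and $\delta\in(0,1)$. Set
$$h=\lceil\log n\rceil,\quad\ell=\ln\frac{6h}\delta,\quad d'=\Big\lceil\frac{64Bh\ell}{\varepsilon^2}\Big\rceil,\quad d=d'+2\hat k,\quad\lambda=\Big\lceil\frac{4d}\eta\Big\rceil .$$

RSDP uses a *base protocol* $\mathcal P_Q$ for $d$ users with a common randomizer. It must be $(\varepsilon/2,\delta/2)$-private whenever at least half of these users are honest. It need not resist poisoning. The *empty* base protocol, which sends nothing and returns a constant, is allowed.

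**Setup.** Assume $\lambda\le n$, and let $G$ be the largest power of two with $G\le n/\lambda$. Split the users evenly into $G$ groups, each of size at most $2\lambda$. The groups are the leaves of a complete binary tree with $L\le h$ levels, numbered from $1$ at the leaves.

Each node has a shuffler and $d$ *delegates*. No user is a delegate twice, which is possible because $(2G-1)d\le\eta n/2$.

**Randomizer.**

1. Every user sends its input to the shuffler of its leaf.
2. Every delegate of a node $u$ draws a uniform *fake value* from $\mathcal X$. It sends this value to the shuffler of $u$ and to that of $u$'s parent.
3. The root has no parent. Its delegates instead use their fake values as inputs to $\mathcal P_Q$, which runs on separate shufflers.

A user may access only the shufflers to which these steps direct it.

**Analyzer.** Let $n_u\le3\lambda$ be the prescribed number of messages at node $u$. If its shuffler outputs exactly $n_u$ elements of $\mathcal X$ and nothing else, let $\tilde Q_u$ be the value of $Q$ on them. Otherwise let $\tilde Q_u$ be a fixed point of $\mathrm{Range}(Q,n_u)$.

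Let $\tilde Q_*$ be a point of $\mathrm{Range}(Q,d)$ nearest to the answer of $\mathcal P_Q$. Return
$$\sum_u(-1)^{\mathrm{level}(u)-1}\tilde Q_u+(-1)^L\tilde Q_* .$$

**Theorem 5.1.** *With these parameters and $\lambda\le n$, RSDP has the following guarantees.*

- *It is $(\varepsilon,\delta)$-private against $\hat k$ users.*
- *With $k$ corrupted users, its error is always at most $(9k+1)\lambda\,\gamma(Q,1)$. With none, its error is also at most twice that of $\mathcal P_Q$.*
- *Apart from the $d$ transcripts of $\mathcal P_Q$, it sends $1+\eta$ messages per user, and no user sends more than three.*

*Proof.* For privacy, fix the corrupted set and change one honest input from $a$ to $a'\ne a$. Consider the path from that user's leaf to the root. Condition on all honest fake values except $d'$ at each node of the path.

Let $F_1,\dots,F_L$ be the histograms of the remaining fake values, and let $e_a$ be the histogram of the single value $a$. The honest view is determined by
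$$\big(e_a+F_1,\ F_1+F_2,\ \dots,\ F_{L-1}+F_L,\ \mathcal M(F_L)\big),$$
where $\mathcal M$ is the honest view of the base protocol.

Define $F'_i=F_i+(-1)^{i-1}(e_a-e_{a'})$. The map $F\mapsto F'$ is injective, and $(a,F)$ and $(a',F')$ give the same first $L$ components. Write $(a_i,a'_i)=(a,a')$ for odd $i$ and $(a',a)$ for even $i$. When every $F_i(a'_i)$ is positive, the multinomial formula gives
$$\frac{\Pr[F]}{\Pr[F']}=\prod_{i=1}^L\frac{F_i(a_i)+1}{F_i(a'_i)} .$$

Let $\nu=d'/B\ge64h\ell/\varepsilon^2$. Call $F$ *typical* if
$$|F_i(a'_i)-\nu|\le\sqrt{3\nu\ell}\ \text{ for all }i,\qquad\sum_i\big(F_i(a_i)-F_i(a'_i)\big)\le2\sqrt{h\nu\ell}+\ell .$$
The last sum consists of independent centered terms in $[-1,1]$, one per fake value, with total variance at most $2h\nu$. By the Chernoff and Bernstein inequalities, $F$ is atypical with probability at most $(2h+1)e^{-\ell}\le\delta/2$.

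We have $\ln(1+y)\le y$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. For typical $F$ these give
$$\ln\frac{\Pr[F]}{\Pr[F']}\le\frac{2\sqrt{h\nu\ell}+\ell+h+3h\ell}\nu\le\frac\varepsilon4+\frac{5\varepsilon^2}{64}\le\frac\varepsilon2 .$$

The histograms $F_L$ and $F'_L$ differ by one replacement, so the privacy of $\mathcal M$ applies to them. For every event $O$,
$$\Pr[O\mid a]\le\frac\delta2+\sum_{F\text{ typical}}\Pr[F]\Big(e^{\varepsilon/2}\Pr[O\mid a',F']+\frac\delta2\Big)\le e^\varepsilon\Pr[O\mid a']+\delta .$$

For utility, first suppose everyone is honest. Each fake value of a non-root node occurs at two consecutive levels and cancels. The only error is that of $\tilde Q_*$, and projection at most doubles the error of $\mathcal P_Q$.

Under attack, compare with an execution in which the corrupted users behave honestly. Each of them can affect at most three tree shufflers. At each affected node, $\tilde Q_u$ stays in $\mathrm{Range}(Q,n_u)$, so it changes by at most $3\lambda\gamma(Q,1)$. The error of $\tilde Q_*$ is always at most $\gamma(Q,d)\le\lambda\gamma(Q,1)$.

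For communication, each user sends one real message, and at most $\eta n/2$ delegates send up to two more. ∎

If the roles are assigned by a public random permutation, every user has the same expected cost.

For sums over $\{0,\dots,B-1\}$ we use the base protocol of [5, Section 5], with its noise doubled as in robust shuffle-DP [19]. Each of the $d$ users adds a difference of two Pólya variables of shape $2/d$ to its input, and splits the result into additive shares modulo $2dB$. Any half of the users supply a full discrete Laplace variable. By [6], $O(\log(dB/\delta))$ shares per user hide everything except the honest total, up to statistical distance $\delta/8$. The root mean squared error is $O(B/\varepsilon)$.

**Example 5.2 (RSDP for $Q_{\rm count}$).** In the standard regime, take $B=2$ and $\hat k=1$, and let $1/\eta$ be polylogarithmic. RSDP sends $1+\eta+o(1)$ messages per user. Its error is $O(1)$ without an attacker and $O(\eta^{-1}\log^2n)$ with one. At $\eta=1/\log n$, it matches both error bounds of [1] with $1+o(1)$ messages.

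## 6 Application

**Summation.** The error of RSDP grows with the domain size, so we split each input into digits. Less significant digits tolerate more error and can use larger radices.

Fix an integer $\mu$ with $1\le\mu\le\log\log n$. Put $P_0=1$ and
$$\kappa=\big\lceil n^{1/(2^{\mu+1}-2)}\big\rceil,\qquad B_j=\kappa^{2^{j-1}},\qquad P_j=B_1\cdots B_j=\kappa^{2^j-1}.$$
Then $B_j=\kappa P_{j-1}$ and $P_\mu\ge\sqrt n$.

Each user rounds $x_i(P_\mu-1)/U$ to an adjacent integer at random and without bias. It writes the result as $\sum_{j=1}^\mu x_i^{(j)}P_\mu/P_j$ with digits $0\le x_i^{(j)}<B_j$.

For each $j$, the users run RSDP on the $j$-th digits with parameters $\varepsilon/(2j^2)$, $\delta/\mu$ and $\eta/\mu$, using the base protocol above. The analyzer multiplies the $j$-th answer by $UP_\mu/(P_j(P_\mu-1))\le2U/P_j$ and adds the results.

**Theorem 6.1.** *Assume the standard regime, with $\hat k$ and $1/\eta$ at most polylogarithmic in $n$. For sufficiently large $n$ and every integer $1\le\mu\le\log\log n$, this protocol has the following guarantees.*

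- *It is $(\varepsilon,\delta)$-private against $\hat k$ users.*
- *With probability at least $0.9$, its error is $O(U)$ without attackers. With $1\le k\le\hat k$ attackers, its error is, with the same probability,*
$$O\Big(U\cdot n^{1/(2^{\mu+1}-2)}\cdot k\,\mu^6\,(\hat k+\log^2n)/\eta\Big).$$
- *It sends $\mu+\eta+o(1)$ messages per user, each of $O(\log n)$ bits.*

*Proof.* We first check that Theorem 5.1 applies. If $\mu=1$, then $B_1=\lceil\sqrt n\rceil$. If $\mu\ge2$, then $B_\mu\le2^{2^{\mu-1}}n^{1/3}\le n^{5/6}$. The $j$-th instance therefore has
$$\lambda_j=O\big(\mu(\hat k+B_j\,j^4\log^2n)/\eta\big)\le n^{5/6}\,\mathrm{polylog}\,n\le n .$$

For privacy, condition on the rounding coins and compose the $\mu$ instances, using $\sum_j1/(2j^2)<1$.

For utility, rounding contributes standard deviation at most $U\sqrt n/(2(P_\mu-1))\le U$. Without attackers, digit $j$ contributes root mean squared error $O(Uj^2B_j/P_j)=O(Uj^2/P_{j-1})$. These terms sum to $O(U)$. With attackers, digit $j$ contributes at most
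$$\frac{2U}{P_j}(9k+1)\lambda_jB_j=O\Big(\frac{kU\lambda_j}{P_{j-1}}\Big)=O\big(kU\mu(\hat k+\kappa j^4\log^2n)/\eta\big).$$
Sum over $j$ and apply Chebyshev's inequality to the random terms.

For communication, the trees use $\mu+\eta$ messages per user. The base protocols use $n^{5/6}\,\mathrm{polylog}\,n$ messages in total. Digits, shares and shuffler names each take $O(\log n)$ bits. ∎

For $\mu=\lfloor\log\log n\rfloor$ we have $\kappa=O(1)$. Taking $\eta=1/\log\log n$ and $\hat k=1$ gives error $O(U\log^2n\,(\log\log n)^7)$. Together with Corollary 4.7, this proves the $\Theta(\log\log n)$ bound. The same two results give optimal error $U\cdot n^{2^{-\Theta(\mu)}}$ for every constant budget $\mu\ge2$.

**Range counting.** We have $\sum_ix_i=\sum_{t=0}^{U-1}\big(n-|\{i:x_i\le t\}|\big)$. Range counts with $\ell_\infty$ error $\alpha$ therefore give the sum with error $U\alpha$. In the standard regime, one-round resilient range counting with polylogarithmic error thus also needs $\Omega(\log\log n)$ messages per user.

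**Frequency estimation.** Apply Theorem 5.1 with $B=U+1$ and the empty base protocol. For constant $\varepsilon$ and $\delta=n^{-\Theta(1)}$, and provided $\lambda\le n$, this gives $\ell_\infty$ error $O\big((k+1)(\hat k+U\log^2n)/\eta\big)$ with $1+\eta$ messages per user. The bound is useful only for small domains.

## 7 Conclusion

In the standard regime, one-round recovery from poisoning with polylogarithmic error costs $1+o(1)$ messages per user for bit counting. For summation it raises the cost from $O(1)$ to $\Theta(\log\log n)$. These results are asymptotic: the constants in Theorem 4.1 make it vacuous at practical values of $n$.

Two questions remain open.

1. What is the exact exponent of the error with $\mu$ messages? Our bounds show only that it decays exponentially in $\mu$.
2. How many messages does resilient frequency estimation need on a large domain? Our lower bound does not cover that query.
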